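# A Short Convergence Proof for Locally Smoothed Regularized Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr introduced Locally Smoothed $L_1$-Regularized Approximate Linear Programming (LS-RALP) and argued that, for a suitable bandwidth function, its solution approaches the one obtained from exact expectations. Their argument rests on a quoted consistency theorem for nonparametric regression. We give a short direct proof whose only probabilistic tools are the strong law of large numbers, Hoeffding's inequality and the Borel–Cantelli lemma. It treats kernel and nearest-neighbor smoothers together, and needs only a continuous model and integrable rewards. We also settle the role of ties. Both programs always approach the solution set of the same limiting program, so they approach each other at every state when that program has one solution. Otherwise they can stay apart for every choice of smoother and bandwidth.

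## 1 Introduction

The value function of a large Markov Decision Process (MDP) can be approximated by a linear program with one constraint per observed transition. Noise is a serious obstacle to this approach, because one lucky transition can force the approximation upward however many ordinary ones surround it.

Taylor and Parr [13] addressed this with LS-RALP, which averages each constraint with its neighbors. Their Theorem 5.1 assumes a continuously differentiable model and features, uniform sampling from a compact state space, and noise under which kernel regression converges. It concludes that, for some bandwidth function, the LS-RALP solution approaches at every state the solution of the Sampled RALP, which uses exact expectations.

In this paper, we prove the theorem without using any result on regression. Three facts keep the proof short.

- The program has only $n$ constraints, so a union bound over $n$ sums gives all the uniformity needed.
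- The theorem asks only that a bandwidth function exist, so all estimates can be made at a fixed bandwidth, where every weight is $O(1/n)$.
- The weight of the constant feature can be solved for, which removes the Bellman constraints altogether.

The original statement speaks of "the" solution and does not discuss ties. We prove a statement that is valid with or without ties, and that gives the original conclusion when the limiting program has a unique solution. We show that the original conclusion is false without such a proviso.

Section 2 fixes notation, and Section 3 reviews RALP and the existing analysis. Section 4 defines LS-RALP and checks two elementary properties of the usual smoothers. Section 5 contains the proof, Section 6 the example concerning ties, and Section 7 our closing remarks.

## 2 Framework and Notation

We consider an MDP $(\mathcal S,\mathcal A,p,R,\gamma)$ with $\mathcal S\subset\mathbb R^d$ compact, $\mathcal A$ finite and $0\le\gamma<1$. For a state-action pair $x=(s,a)$, the Bellman operator with expectation is

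$$\bar TV(x)=R(s)+\gamma\int_{\mathcal S}p(s'|x)V(s')\,ds'.$$

The features are the constant $1$ and fixed functions $\phi_1,\dots,\phi_m$. A one-step sample is a triple $(x_i,r_i,s_i')$, with $x_i=(s_i,a_i)$. We make two assumptions.

**(A1)** The functions $R$, $\phi_l$ and $x\mapsto\int p(s'|x)\phi_l(s')\,ds'$ are continuous.

**(A2)** The samples are independent and identically distributed, with $\mathbb E|r_i|<\infty$. Given $x_i$, the reward $r_i$ has mean $R(s_i)$ and $s_i'$ has law $p(\cdot|x_i)$.

These are weaker than the hypotheses of [13]. Continuity of $p$ in $s$ gives continuity of the integrals by Scheffé's lemma, and a finite mean is our only condition on the noise. The law $\mu$ of $x_i$ may be uniform but need not be. We write $\mathcal X\subseteq\mathcal S\times\mathcal A$ for its support, which is compact and almost surely contains every $x_i$.

We use Hoeffding's inequality [6] in the following form. If $W_1,\dots,W_n$ are independent with mean zero, and $W_i$ lies in an interval of length $L_i$, then

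$$\Pr\Big(\Big|\sum_iW_i\Big|>\delta\Big)\le2\exp\Big(-2\delta^2\Big/\sum_iL_i^2\Big).$$

## 3 $L_1$-Regularized Approximate Linear Programming

Subsection 3.1 recalls the programs that use exact expectations. Subsection 3.2 describes what the existing convergence argument leaves to be done.

### 3.1 RALP Background

Petrik et al. [9] obtained RALP from approximate linear programming [11, 2] by bounding the $L_1$ norm of the weights of the nonconstant features by a parameter $\psi$. The candidate value functions are therefore $V=c+v$, with $c\in\mathbb R$ and $v$ in

$$\mathcal F=\Big\{\sum_lu_l\phi_l:\|u\|_1\le\psi\Big\}=\operatorname{conv}\{\pm\psi\phi_1,\dots,\pm\psi\phi_m\}.$$

Both $\mathcal F$ and $\bar T\mathcal F$ are convex hulls of finitely many continuous functions. Hence they are compact in the supremum norm, and their members share a bound $B$ and a modulus of continuity $\omega$ in the state, with $\omega(t)\to0$ as $t\to0$.

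Write $\rho V$ for the mean of $V$ under a distribution $\rho$ on $\mathcal S$. The *Full RALP* and the *Sampled RALP* are, respectively, the following programs over the candidates:

$$\min\ \rho V\quad\text{s.t.}\quad\bar TV(x)\le V(s)\quad\forall x=(s,a)\in\mathcal X,\tag{1}$$

$$\min\ \rho_nV\quad\text{s.t.}\quad\bar TV(x_j)\le V(s_j)\quad\forall j\le n.\tag{2}$$

We allow both usual objectives. Either $\rho_n=\rho$ is fixed, or $\rho_n$ weights the sampled states equally and $\rho$ is the law of $s_1$. In both cases $\rho_nv\to\rho v$ uniformly on $\mathcal F$ almost surely, in the second by the strong law applied to each $\phi_l$. A *solution* means an optimal value function.

### 3.2 Weaknesses of the Existing Analysis

The proof in [13] writes the error in one smoothed constraint as a regression error and quotes pointwise consistency of regression. The statistical work is therefore inside the quoted result. Two further steps are left implicit: from one constraint to the maximum over all $n$ of them, and from convergence of constraints to convergence of solutions.

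The first step can be supplied by a uniform consistency theorem for the particular smoother [3, 4, 5, 7]. Such theorems control the estimate at every point of the space while the bandwidth shrinks at a prescribed rate. We will need neither kind of control. The second step is where ties matter.

## 4 Locally Smoothed $L_1$-Regularized Approximate Linear Programming

A *smoothing function* assigns to a bandwidth $b$ and to $x_1,\dots,x_n$, measurably, weights $k_{ji}\ge0$ such that $\sum_ik_{ji}=1$, and $k_{ji}=0$ whenever $a_i\ne a_j$. LS-RALP is the program

$$\min\ \rho_nV\quad\text{s.t.}\quad\hat T_jV:=\sum_{i\le n}k_{ji}\big(r_i+\gamma V(s_i')\big)\le V(s_j)\quad\forall j\le n.\tag{3}$$

(The program printed in [13] has the summation index on the right side as well. We use the reading adopted in its proof.)

We call a smoothing function *admissible* if for every $\delta>0$ there are a bandwidth $b$ and a constant $C$ such that, almost surely for all large $n$,

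$$\max_{i}k_{ji}\le\frac Cn\qquad\text{and}\qquad\sum_{i:\,|s_i-s_j|\ge\delta}k_{ji}\le\delta\qquad\forall j\le n.\tag{4}$$

The usual smoothers are admissible because of a counting fact. Call two state-action pairs *$t$-close* if they have the same action and their states are less than $t$ apart.

**Observation 4.1** *For each $t>0$ there is $q(t)>0$ such that, almost surely for all large $n$, every $x\in\mathcal X$ is $t$-close to at least $q(t)n$ of $x_1,\dots,x_n$.*

Cover $\mathcal X$ by finitely many sets of the form $\{x: x\text{ is }t/2\text{-close to }z\}$, with $z\in\mathcal X$. Each has positive probability, by the definition of the support. Let $q(t)$ be half the smallest of these probabilities, and apply the strong law to each set. ∎

*Nearest neighbors.* Let row $j$ average the $\lceil bn_a\rceil$ samples nearest to $s_j$ among the $n_a$ samples with action $a=a_j$, breaking ties by index. If $b\le q(\delta)$, these are eventually all $\delta$-close to $x_j$, and $n_a\ge bn$. So (4) holds with $C=b^{-2}$.

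*Kernels.* Let $k_{ji}$ be proportional to $K((s_i-s_j)/b)$ on the samples with action $a_j$, where $0\le K\le1$ and $K$ is bounded away from zero near the origin. Take any $t$ for which $\kappa=\inf_{|z|<t/b}K(z)$ is positive. The normalizing sum is eventually at least $\kappa q(t)n$. So we may take $C=1/(\kappa q(t))$, and the sum in (4) is at most $C\sup_{|z|\ge\delta/b}K(z)$. This bound is below $\delta$ for small $b$ in each of the following cases.

- If $K$ has compact support, the bound is zero for small $b$.
- If $K(z)=e^{-|z|^2/2}$, the choice $t=\delta/2$ gives $e^{-3\delta^2/(8b^2)}/q(\delta/2)$.
- If $K(z)=o(|z|^{-d})$ and $q(t)$ is at least a constant times $t^d$ for small $t$, take $t$ to be a small fixed multiple of $b$. The condition on $q$ holds when $\mu$ is uniform and $\mathcal S$ is a convex body.

Several ingredients of what follows come from earlier work. Conditions (4) are a uniform, fixed-bandwidth variant of Stone's conditions on regression weights [12]. The closest statistical argument we know is that of Jiang [7], who combines Hoeffding's inequality with a union bound over all nearest-neighbor sets. That proof counts the sets through a hyperplane arrangement, bounds their radii by a Vapnik–Chervonenkis inequality, and assumes sub-Gaussian noise and a regular support. Bettinger et al. [1] treat more general neighborhoods through shattering coefficients. Our proof needs none of these devices or assumptions, although unlike theirs it yields no rate. Kohler et al. [8] study the related problem of estimating the supremum of a regression function under weak integrability.

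Truncation is classical, our choice of $b(n)$ is the diagonal argument behind Egorov's theorem, and the final compactness argument goes back to Wald [14]. Shifting by a constant to restore feasibility is standard in approximate linear programming [2, 9].

## 5 Convergence Proof

We measure the error due to noise over all constraints and all candidates at once:

$$\epsilon_n(b)=\max_{v\in\mathcal F}\ \max_{j\le n}\big|\hat T_jv-\bar Tv(x_j)\big|.\tag{5}$$

Adding a constant to $v$ does not change the difference in (5). Thus $\epsilon_n(b)$ bounds the error $\epsilon_s$ of [13] for every weight vector that the regularization allows.

**Theorem 5.1** *Assume (A1) and (A2), and let the smoothing function be admissible. There is a deterministic bandwidth function $b(n)$ such that the following hold almost surely, for any solutions $V_n$ of LS-RALP and $\bar V_n$ of the Sampled RALP.*

1. *The quantity $\eta_n=\epsilon_n(b(n))/(1-\gamma)$ tends to zero. The function $V_n+\eta_n$ is feasible for the Sampled RALP, and its objective is within $2\eta_n$ of optimal.*
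2. *The distances in supremum norm from $V_n$ and from $\bar V_n$ to the solution set of the Full RALP tend to zero. In particular, if the Full RALP has a unique solution, then*
$$\sup_{s\in\mathcal S}|V_n(s)-\bar V_n(s)|\to0.$$

**A fixed bandwidth.** Fix $\delta>0$, and take $b$ and $C$ from (4). The difference in (5) is affine in $v$, so the maximum is attained at one of the $2m$ functions $\pm\psi\phi_l$. Fix such a $v$, and put $y_i=r_i+\gamma v(s_i')$ and $f=\bar Tv$. Then $y_i$ is integrable and $\mathbb E[y_i|x_i]=f(x_i)$.

Choose $M>0$ with $\mathbb E\big[|y_1|\mathbf 1_{|y_1|>M}\big]\le\delta/(2C)$. Let $\xi_i$ and $\zeta_i$ be $y_i\mathbf 1_{|y_i|\le M}$ and $y_i\mathbf 1_{|y_i|>M}$, each minus its conditional mean given $x_i$. Then $y_i=f(x_i)+\xi_i+\zeta_i$, so

$$\hat T_jv-\bar Tv(x_j)=\sum_ik_{ji}\big(f(x_i)-f(x_j)\big)+\sum_ik_{ji}\xi_i+\sum_ik_{ji}\zeta_i.$$

When (4) holds, the first sum is at most $\omega(\delta)+2B\delta$ in absolute value. The third is at most $\frac Cn\sum_i|\zeta_i|$ in absolute value. This bound does not depend on $j$, and by the strong law it tends to $C\,\mathbb E|\zeta_1|\le\delta$.

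For the second sum, condition on $x_1,\dots,x_n$. The weights are then fixed, and (4) gives $\sum_ik_{ji}^2\le C/n$. The $\xi_i$ are independent with mean zero, and each lies in an interval of length $2M$. Hoeffding's inequality for each of the $n$ rows gives

$$\Pr\Big(\text{(4) holds and }\max_j\Big|\sum_ik_{ji}\xi_i\Big|>\delta\Big)\le2n\,e^{-n\delta^2/(2CM^2)}.$$

This is summable in $n$. By the Borel–Cantelli lemma, applied for each of the $2m$ choices of $v$, almost surely

$$\limsup_{n\to\infty}\epsilon_n(b)\le\omega(\delta)+(2B+2)\delta.\tag{6}$$

**The bandwidth function.** By (6), for each integer $h\ge1$ there is a bandwidth $b_h$ with $\limsup_n\epsilon_n(b_h)<1/h$ almost surely. We can therefore choose $N_1<N_2<\cdots$ with

$$\Pr\big(\epsilon_n(b_h)>1/h\text{ for some }n\ge N_h\big)\le2^{-h}.$$

Set $b(n)=b_h$ for $N_h\le n<N_{h+1}$, and $b(n)=b_1$ for $n<N_1$. Almost surely only finitely many of these events occur, so $\eta_n\to0$.

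**The solutions.** Since $\hat T_j(c+v)=\gamma c+\hat T_jv$, the candidate $c+v$ is feasible for LS-RALP exactly when

$$c\ge\hat c_n(v):=\frac1{1-\gamma}\max_{j\le n}\big(\hat T_jv-v(s_j)\big).$$

Define $\bar c_n(v)$ and $c_\infty(v)$ in the same way from the constraints of (2) and (1). Programs (3), (2) and (1) then amount to minimizing the continuous functions

$$\hat J_n(v)=\hat c_n(v)+\rho_nv,\qquad\bar J_n(v)=\bar c_n(v)+\rho_nv,\qquad J(v)=c_\infty(v)+\rho v$$

over the same compact set $\mathcal F$. In particular, solutions exist, and $V_n=\hat c_n(v_n)+v_n$ for a minimizer $v_n$ of $\hat J_n$.

By (5), $|\hat c_n-\bar c_n|\le\eta_n$ on $\mathcal F$. So $V_n+\eta_n$ is feasible for (2), with objective $\min\hat J_n+\eta_n\le\min\bar J_n+2\eta_n$. This proves part 1.

For each $t>0$, Observation 4.1 shows that eventually every point of $\mathcal X$ is $t$-close to a sample, and then $0\le c_\infty-\bar c_n\le2\omega(t)/(1-\gamma)$. Letting $t\to0$ along a sequence, we see that $\bar c_n$ and $\hat c_n$ tend to $c_\infty$ uniformly on $\mathcal F$. Hence $\bar J_n$ and $\hat J_n$ tend to $J$ uniformly, and $J(v_n)\to\min J$.

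By compactness, every subsequence of $(v_n)$ has a further subsequence converging to a minimizer $v$ of $J$. Along it, $V_n$ converges uniformly on $\mathcal S$ to $c_\infty(v)+v$, which solves (1). The same reasoning applies to $\bar V_n$, and part 2 follows. ∎

Uniqueness is the typical case. The optimal value of (1) is a finite concave function of the objective vector $(\rho\phi_1,\dots,\rho\phi_m)\in\mathbb R^m$, and every optimal weight vector $u$ is a supergradient of it. A finite concave function has exactly one supergradient at almost every point [10, Theorems 25.1 and 25.5]. Ties therefore occur only for a Lebesgue-null set of objective vectors.

## 6 An Example with Ties

This section is not needed for the proof. It shows that the uniqueness proviso in Theorem 5.1 cannot be dropped, even under the hypotheses of [13].

Let $\mathcal S$ be the union of three disjoint closed unit intervals $I_{-1},I_0,I_1$. There is one action, and one nonconstant feature $\phi$, equal to $l$ on $I_l$. The reward $R=-\phi^2$ is observed without noise. States and next states are independent and uniform on $\mathcal S$. Take $\gamma=1/2$ and $\psi=1$, and let $\rho_n$ weight the sampled states equally. The reward, transition density and features are all smooth, and every $u\phi$ with $|u|\le1$ solves the Full RALP.

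**Observation 6.1** *For every smoothing function and every bandwidth function, the following event has probability bounded away from zero for large $n$: the Sampled RALP has the unique solution $\phi$, and every LS-RALP solution differs from $\phi$ by more than $1/4$ on one of the three intervals.*

Put $\theta=1/(2\sqrt n)$. By the central limit theorem, the event that $I_0$ is sampled and $-\theta<\rho_n\phi<0$ has positive limiting probability. Condition on sampled states for which it occurs. For $V=c+u\phi$, the constraints of (2) reduce to $c\ge0$ and the objective is $c+u\rho_n\phi$. The unique solution of (2) is therefore $\phi$.

The constraints of (3) are

$$c\ge2\hat R_j+u\big(Z_j-2\phi(s_j)\big),\qquad\hat R_j=\sum_ik_{ji}r_i\le0,\quad Z_j=\sum_ik_{ji}\phi(s_i')\in[-1,1].$$

Let the index $*$ maximize $\hat R_j$ among the samples in $I_0$. It is determined by the sampled states. The variable $Z_*$ is symmetric, with variance $\tau^2=\frac23\sum_ik_{*i}^2\ge\frac2{3n}$ and fourth moment at most $3\tau^4$. The Paley–Zygmund inequality states that $\Pr(W>\frac12\mathbb EW)\ge(\mathbb EW)^2/(4\mathbb EW^2)$ for $W\ge0$. Applied to $W=Z_*^2$, together with symmetry, it shows that $Z_*>\theta$ with conditional probability at least $1/24$.

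Suppose that $Z_*>\theta$ and that some solution $c+u\phi$ of (3) is within $1/4$ of $\phi$ everywhere. Then $c\ge-1/4$ and $u\ge3/4$. We examine the constraints by interval.

- A constraint from $I_1$ has right side at most $-u$, so it is slack.
- A constraint from $I_{-1}$ has slope in $u$ at least $1>\theta$.
- A tight constraint from $I_0$ has $2\hat R_j+uZ_j\ge2\hat R_*+uZ_*$ and $\hat R_j\le\hat R_*$, so its slope is $Z_j\ge Z_*>\theta$.

Every tight constraint thus has slope greater than $\theta$. For small $t>0$, the pair $(c-\theta t,\,u-t)$ is then feasible and lowers the objective by $t(\theta+\rho_n\phi)>0$. This contradicts optimality. ∎

## 7 Conclusion

We have proved the convergence theorem for LS-RALP from a three-term estimate at a fixed bandwidth, a diagonal choice of bandwidths, and the elimination of the constant feature. Differentiability and uniform sampling turned out to be unnecessary, and the convergence is uniform over states. The only qualification concerns ties, and the example shows that it cannot be removed.

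The argument has limits. Like the original theorem, it asserts that a bandwidth function exists and gives no rate. The function we construct depends on the law of the samples, so it does not replace cross-validation in practice. We also assume independent samples and a fixed feature set. Samples collected along trajectories, and dictionaries that grow with the data, are natural next cases.
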